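# Classifying Threat Models for Resilient Strong Structural Controllability in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader set that completes zero forcing despite $\ell$ leaks is known to do so despite $\ell$ non-forcing edges or $\ell$ removed edges, and conversely. We extend this equivalence to a classification. A threat model is any family of attacks, built from six kinds of node and edge failures, that is closed under taking subsets and renaming nodes. We assign each model a signature and characterize all models equivalent to $\ell$ leaks. Under a tameness condition, which holds whenever attacks have bounded size, one model guarantees resilience to another exactly when its signature contains that of the other. Suppose further that no edges are inserted and that the first model has attacks of bounded size. Then, with one exception, a failed implication produces connected $n$-node networks that need $O(\log^2 n)$ leaders under the first model and $\Omega(n)$ under the second. We also show that the best $n$-node networks need $\Theta(\log n)$ leaders to tolerate two or three failures.

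## I. Introduction

A network is strong structurally controllable (SSC) if its input nodes, called leaders, can steer it for every admissible choice of edge weights. For undirected networks with free diagonal weights, this happens exactly when the leaders form a zero forcing set [2], [3]. Questions about faults in such networks therefore become questions about obstructing a coloring process.

Dillman and Kenter [4] introduced *leaks*, which are nodes that never force. Abbas [1] proved that the same leader sets tolerate $\ell$ leaks, $\ell$ non-forcing edges and $\ell$ removed edges. Each of these models limits only the number of failures. Failures may also have a shape: the lost links may share a node, be pairwise disjoint, or lie within a small group of agents.

In this paper, we ask which threat models are interchangeable, and how far apart they are when they are not. The contributions are as follows.

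- We define general threat models, allowing node removals and edge insertions. When no nodes are removed, we show that resilience is equivalent to controllability under attacks that change with time (Section III).
- We give a necessary and sufficient condition for a tame model to imply another model, and we identify all models equivalent to $\ell$ leaks. Tame models without insertions are classified by order ideals of integer partitions (Section IV).
- For models without insertions, the first having finite strength, we show that a failed implication gives a gap of $O(\log^2 n)$ versus $\Omega(n)$ leaders. The only exception is zero leaks versus one leak (Section IV).
- For every model without insertions, we show that the best $n$-node networks need a bounded, polylogarithmic or linear number of leaders, and we determine which case occurs (Section V).

Besides [1], the closest work is that of Alameda, Kritschgau and Young [6]. They proved the equivalence of node leaks, edge leaks, one-way leaks and their mixtures. They also showed that a pattern of one-way leaks is no stronger than $\ell$ leaks, where $\ell$ is the size of its largest "independent" subset [6, Thm. 5.1]. They proved the converse for $\ell=1$ and observed that it can fail for larger $\ell$. Their independent sets are the star forests used below. We keep track of the shape of such a forest as well as its size, and this determines exactly when the converse holds. Our starting point is the fort method of [10], [4]. The effect of graph edits on leaky forcing numbers is studied in [7], [8], and SSC under time-varying perturbations is studied in [9]. These works do not compare general threat models.

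Section II fixes notation, and Section III defines the threat models. Section IV states and proves the main result. Section V treats the number of leaders, and Section VI concludes.

## II. Preliminaries

Graphs $G=(V,E)$ are finite, simple and undirected, with $n=|V|$. The neighborhood of $u$ is $\mathcal N(u)$, and $[N]=\{1,\dots,N\}$. Constants in asymptotic notation may depend on the threat models.

### A. System Model and Zero Forcing

For a leader set $V'\subseteq V$, consider

$$\dot x(t)=Mx(t)+Bu(t),\tag{1}$$

where the columns of $B$ are the unit vectors of the leaders. The network is SSC if (1) is controllable for every symmetric $M$ whose nonzero off-diagonal entries correspond exactly to $E$.

Color $V'$ black and the other nodes white. A black node $u$ whose only white neighbor is $v$ may *force* $v$ to become black, written $u\to v$. If repeated forcing colors all of $V$, then $V'$ is a *zero forcing set*. This property is equivalent to SSC [2].

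### B. Boundaries and Types

**Definition 1.** The *boundary* of a nonempty set $F\subseteq V$ is

$$\partial F=\{u\in V\setminus F:\ |\mathcal N(u)\cap F|=1\}.$$

The *target* $\tau(u)$ of $u\in\partial F$ is its neighbor in $F$. The *type* $\lambda(F)$ is the list of the numbers $|\tau^{-1}(v)|$, $v\in F$, in nonincreasing order and with zeros included.

The *weight* $|\lambda|$ of a type is the sum of its entries, so $|\lambda(F)|=|\partial F|$. We write $\Lambda_\ell$ for the set of types of weight at most $\ell$. The sets with type in $\Lambda_\ell$ are the $\ell$-leaky forts of [4], [7].

Deleting the zeros of a type leaves an integer partition, possibly empty. The edges $u\tau(u)$ form the *star forest* of this partition, which is the disjoint union of the stars $K_{1,\lambda_i}$. For partitions, write $\nu\le\lambda$ if $\nu_i\le\lambda_i$ for all $i$, where missing parts count as zero. An *ideal* is a nonempty set of partitions that is closed downward in this order.

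## III. Resilient SSC under General Threat Models

### A. Failure Models and Resilience

We allow six kinds of *failures*.

1. A *leak* $u$ cannot force.
2. A *removed node* is deleted, even if it is a leader.
3. A *one-way leak* $u\to v$ forbids that single force.
4. A *non-forcing edge* $uv$ forbids both $u\to v$ and $v\to u$.
5. A *removed edge* is deleted.
6. An *inserted edge* is added.

An *attack* $A$ is a finite set of failures. It is *applicable* to $G$ if its nodes lie in $V$, its inserted pairs are non-edges, and its other pairs are edges. Let $G_A$ be the graph obtained by making the insertions and then the removals. The set $V'$ *withstands* $A$ if the surviving leaders color all of $G_A$ without using a forbidden force.

**Definition 2.** A *threat model* $\mathcal T$ is a nonempty family of attacks that is closed under taking subsets and under injective renaming of nodes. A set $V'$ is *$\mathcal T$-resilient* if it withstands every applicable attack in $\mathcal T$. The minimum size of such a set is $z_{\mathcal T}(G)$.

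We write $\mathcal S\Rightarrow\mathcal T$ if, in every graph, every $\mathcal S$-resilient set is $\mathcal T$-resilient. If both implications hold, the models are *equivalent*, written $\mathcal S\equiv\mathcal T$. A model is *insertion-free* if none of its attacks inserts an edge. The model of at most $\ell$ leaks is $\mathcal L_\ell$, and we put $z_\ell=z_{\mathcal L_\ell}$.

Call a nonempty set $F\subseteq V(G_A)$ *stalled* under $A$ if no permitted force is available when the white set is exactly $F$.

**Lemma III.1.** *The set $V'$ fails to withstand $A$ if and only if some set stalled under $A$ is disjoint from $V'$.*

*Proof.* If the process stops with white nodes remaining, these nodes form a stalled set. Conversely, let $F$ be stalled and initially white. Suppose that $u\to v$ is the first force into $F$. Then $u\notin F$, and $v$ is the only neighbor of $u$ in $F$ in the graph $G_A$. This force is therefore available when the white set is $F$, a contradiction. ∎

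### B. Controllability under Changing Attacks

Let $A$ be an applicable attack that removes no nodes. Define $\mathcal M(G,A)$ to be the set of real matrices satisfying the following conditions for every non-leak $u$ and every $v\ne u$:

- $M_{vu}=0$ if $uv$ is not an edge of $G_A$;
- $M_{vu}\ne0$ if $uv$ is an edge of $G_A$ and $u\to v$ is not forbidden.

All other entries are free, and symmetry is not required. Thus a leak has an arbitrary column, and a non-forcing edge has weights that may vanish.

**Proposition III.2.** *Suppose that $\mathcal T$ removes no nodes, and let $t_f>0$. Then $V'$ is $\mathcal T$-resilient if and only if (1) is controllable on $[0,t_f]$ for every bounded measurable $M(\cdot)$ such that each $M(t)$ lies in $\mathcal M(G,A_t)$ for some applicable $A_t\in\mathcal T$.*

*Proof.* By the Gramian criterion, controllability fails exactly when $\dot\xi=-M^\top\xi$ has a nonzero solution whose leader coordinates vanish identically.

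Suppose that $\xi$ is such a solution. Each coordinate has at most countably many isolated zeros. At any other zero, its derivative vanishes if it exists. Hence there is a time $t$ at which the differential equation holds and $\xi_u(t)=0$ implies $\dot\xi_u(t)=0$ for all $u$.

The support $F$ of $\xi(t)$ is nonempty and avoids $V'$. If a force $u\to v$ were available under $A_t$ with white set $F$, we would get $0=\dot\xi_u(t)=-M_{vu}(t)\xi_v(t)\ne0$. So $F$ is stalled, and $V'$ is not resilient.

Conversely, let $F$ avoid $V'$ and be stalled under $A\in\mathcal T$. Fix $u$ and consider the entries $M_{vu}$ with $v\in F$. Either one of them is free, or the number required to be nonzero differs from one. In both cases they can be chosen to sum to zero. Doing this for each column gives a constant $M\in\mathcal M(G,A)$ for which the indicator vector of $F$ is a solution $\xi$. ∎

## IV. Equivalence and Separation of Threat Models

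A *cover* of a nonempty set $F$ is an attack that consists of exactly one of the following failures for each $u\in\partial F$:

- the leak $u$, or the removal of $u$;
- the one-way leak $u\to\tau(u)$;
- the edge $u\tau(u)$, made non-forcing or removed;
- an inserted edge $uv$ with $v\in F\setminus\{\tau(u)\}$.

Every cover is applicable. It has exactly $|\partial F|$ failures, because $u$ is the only node outside $F$ that its failure involves. Two sets of the same type, even in different graphs, have the same covers up to renaming.

**Definition 3.** The *signature* $\Lambda(\mathcal T)$ is the set of types that have a cover in $\mathcal T$. The *strength* of $\mathcal T$ is the supremum of their weights. The model is *tame* if their entries are bounded.

A model whose attacks have bounded size has finite strength, and a model of finite strength is tame. Removing an arbitrary matching is an example of a tame model of infinite strength. We write $I(\mathcal T)$ for the set of partitions obtained from $\Lambda(\mathcal T)$ by deleting zeros.

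### A. Main Result

**Theorem IV.1.** *Let $\mathcal S$ and $\mathcal T$ be threat models.*

1. *If $\mathcal S$ is tame, then $\mathcal S\Rightarrow\mathcal T$ if and only if $\Lambda(\mathcal T)\subseteq\Lambda(\mathcal S)$.*
2. *For every $\ell\ge0$, we have $\mathcal T\equiv\mathcal L_\ell$ if and only if $\Lambda(\mathcal T)=\Lambda_\ell$.*
3. *The map $\mathcal T\mapsto I(\mathcal T)$ induces a bijection between equivalence classes of tame insertion-free models and ideals with bounded parts.*
4. *Let both models be insertion-free, let $\mathcal S$ have finite strength, and suppose that $\mathcal S\not\Rightarrow\mathcal T$. Unless $\mathcal S\equiv\mathcal L_0$ and $\mathcal T\equiv\mathcal L_1$, there is for every large $n$ a connected $n$-node graph $G$ with*
$$z_{\mathcal S}(G)=O(\log^2n)\qquad\text{and}\qquad z_{\mathcal T}(G)=\Omega(n).$$
*The first bound improves to $O(\log n)$ if $\mathcal S$ has strength at most $3$, and to $O(1)$ if $(1,1)\notin I(\mathcal S)$.*

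For any one of the failure kinds 1–5, the model of at most $\ell$ such failures has signature $\Lambda_\ell$. So does the model of at most $\ell$ failures of arbitrary kinds. Part 2 therefore contains the main theorem of [1] and the equivalences of [6]. The exception in part 4 is necessary, because $z_1(G)\le2z_0(G)$ for all $G$ [5, Cor. 2.7].

Parts 1–3 follow from three lemmas. Part 4 is proved in Section IV-B.

**Lemma IV.2.** *A set $V'$ is $\mathcal T$-resilient if and only if no nonempty $F\subseteq V\setminus V'$ has $\lambda(F)\in\Lambda(\mathcal T)$.*

*Proof.* Under a cover of $F$, each boundary node is removed, is forbidden to force its target, or is left with zero or two neighbors in $F$. Every other node outside $F$ keeps its neighbors in $F$. Hence $F$ is stalled.

Conversely, let $F$ be stalled under an applicable $A\in\mathcal T$. For each $u\in\partial F$, the attack contains one of the failures listed for $u$, since otherwise $u\to\tau(u)$ would be available. Choosing one such failure for each $u$ gives a cover. This cover is a subset of $A$, so it lies in $\mathcal T$. Lemma III.1 completes the proof. ∎

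For a type $\lambda=(\lambda_1,\dots,\lambda_f)$ and an integer $K\ge1$, define a connected graph $\Gamma(\lambda,K)$ as follows. Start with an independent *core* $C=\{c_1,\dots,c_f\}$. Attach $\lambda_j$ pendant nodes to $c_j$. For each pair $i<j$, add $K$ nodes adjacent to exactly $c_i$ and $c_j$. Let $R$ be the set of non-core nodes.

**Lemma IV.3.** *In $\Gamma(\lambda,K)$, the core has type $\lambda$. The type of every nonempty proper subset of the core has an entry of at least $K$.*

*Proof.* The boundary of $C$ consists of the attached pendant nodes. If $F\subset C$ contains $c_i$ but not $c_j$, then the $K$ common neighbors of $c_i$ and $c_j$ lie in $\partial F$ and have target $c_i$. ∎

**Lemma IV.4.** *If $\mathcal T$ is insertion-free, then $I(\mathcal T)$ is an ideal, and a type lies in $\Lambda(\mathcal T)$ exactly when its partition lies in $I(\mathcal T)$. Every ideal arises from an insertion-free model.*

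*Proof.* A cover without insertions involves only boundary nodes and their targets, so zero entries are irrelevant. Dropping one failure gives, up to renaming, a cover for the type with the corresponding entry lowered by one. The empty attack covers the types of weight zero. This proves the first statement.

Given an ideal $I$, take all attacks that remove the edges of a star forest whose partition is in $I$. This family is closed under subsets and renaming. A star forest determines its partition, so the ideal of this model is $I$. ∎

*Proof of Theorem IV.1, parts 1–3.* By Lemma IV.2, the inclusion $\Lambda(\mathcal T)\subseteq\Lambda(\mathcal S)$ gives $\mathcal S\Rightarrow\mathcal T$ for any two models.

Now let $\mathcal S$ be tame, and let $\lambda\in\Lambda(\mathcal T)\setminus\Lambda(\mathcal S)$. Choose $K$ larger than every entry that occurs in $\Lambda(\mathcal S)$. By Lemmas IV.2 and IV.3, the set $R$ in $\Gamma(\lambda,K)$ is $\mathcal S$-resilient but not $\mathcal T$-resilient. This proves part 1.

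If $\Lambda(\mathcal T)=\Lambda_\ell$, then $\mathcal T\equiv\mathcal L_\ell$ by Lemma IV.2. Conversely, suppose that $\mathcal T\equiv\mathcal L_\ell$. Since $\mathcal L_\ell$ is tame, part 1 gives $\Lambda(\mathcal T)\subseteq\Lambda_\ell$. Hence $\mathcal T$ is tame, and part 1 also gives the reverse inclusion. This proves part 2. Part 3 follows from part 1 and Lemma IV.4. ∎

The insertion-free models that are not tame form one further class. Their ideals contain $(d)$ for every $d$. A single node $v$ has type $(\deg v)$, so only $V'=V$ is resilient.

### B. Separating Inequivalent Models

For part 4, we connect many copies of $\Gamma(\lambda,K)$ into a strip. Each copy will need its own leader under $\mathcal T$. Under $\mathcal S$, a stalled set can occupy only a few intervals of the strip, and a small shared group of leaders will be able to enter every such set.

The next lemma combines two standard tools: the dyadic conflict-free coloring of intervals [12] and selective families [13].

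**Lemma IV.5.** *For $k\ge1$ and $N\ge2$, there is a family $\mathcal D$ of $O(k^2\log^2N)$ subsets of $[N]$ with the following property. For every nonempty union $J$ of at most $k$ intervals of $[N]$, some $D\in\mathcal D$ satisfies $|D\cap J|=1$. For $k=1$, a family of size $O(\log N)$ suffices.*

*Proof.* For $0\le r\le\log_2N$, let $D_r$ be the set of multiples of $2^r$ in $[N]$. Take the largest $r$ for which $D_r$ meets $J$. An interval containing two multiples of $2^r$ contains a multiple of $2^{r+1}$. Hence $1\le|D_r\cap J|\le k$. This settles the case $k=1$.

For $k\ge2$, form a random set $U\subseteq[N]$ by including each element independently with probability $1/k$. It meets a given nonempty set of size at most $k$ in exactly one element with probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{ek}$. There are at most $N^k$ such sets.

Take $q=\lfloor ek^2\ln N\rfloor+1$ independent samples $U_1,\dots,U_q$. Since $N^ke^{-q/(ek)}<1$, there is an outcome in which every such set meets some $U_j$ in exactly one element. The sets $D_r\cap U_j$ form the required family. ∎

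**Theorem IV.6.** *Let $\mathcal S$ be insertion-free with finite strength $s$. Let $\lambda\notin I(\mathcal S)$ be a partition with $|\lambda|\ge2$. For every large $n$, there is a connected $n$-node graph $G$ that contains $\Omega(n)$ pairwise disjoint sets of type $\lambda$ and satisfies the bounds on $z_{\mathcal S}(G)$ in part 4 of Theorem IV.1.*

*Proof.* Put $K=s+2$ and $\Gamma=\Gamma(\lambda,K)$, where $\lambda$ has $f$ parts.

*Step 1: forcing through $\Gamma$.* Since $|\lambda|\ge2$, we can choose distinct pendant nodes $a_1$ at $c_1$ and $b_f$ at $c_f$. For $j>1$, choose a common neighbor $a_j$ of $c_1$ and $c_j$. For $j<f$, choose a common neighbor $b_j$ of $c_j$ and $c_f$. As $K\ge2$, these $2f$ nodes can be chosen to be distinct. Put

$$X=R\setminus\{b_1,\dots,b_f\},\qquad Y=R\setminus\{a_1,\dots,a_f\},$$

so that $|X|=|Y|$. When $X$ is black, the list

$$a_1\to c_1,\ \dots,\ a_f\to c_f,\quad c_1\to b_1,\ \dots,\ c_f\to b_f\tag{2}$$

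is valid and colors $\Gamma$. Indeed, once $c_1$ is black, $c_j$ is the only white neighbor of $a_j$. Once the core is black, $b_j$ is the only white neighbor of $c_j$ for $j<f$, and $c_f$ forces last.

By the symmetric argument, when $Y$ is black, the list (2) is valid with its order and arrows reversed. This is an instance of the reversal of forcing chains [11]. No node of $Y$ forces in (2), and no node of $X$ forces in the reversed list.

*Step 2: the network.* Form a *block* $H$ from $\Gamma$ by attaching a new pendant *inlet* to each node of $X$ and a new pendant *outlet* to each node of $Y$. Take copies $H_1,\dots,H_N$, where $N\ge3$. For each $i<N$, join the outlets of $H_i$ to the inlets of $H_{i+1}$ by a perfect matching.

If $(1,1)\notin I(\mathcal S)$, let $\mathcal D=\{[N]\}$. Otherwise $s\ge2$, and we take $\mathcal D$ from Lemma IV.5 with $k=\lfloor s/2\rfloor$. For each $D\in\mathcal D$ and each non-core node $p$ of $H$, add $K$ *monitors*. Each of them is adjacent to the copies $p_i\in H_i$ with $i\in D$. Make all monitors pairwise adjacent.

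The resulting graph is connected. No core node has gained a neighbor, so the $N$ cores are disjoint sets of type $\lambda$.

Let $V'$ consist of the monitors and all nodes of $H_1$ and $H_N$. We claim that $V'$ is $\mathcal S$-resilient. Otherwise, Lemma IV.2 gives a nonempty $F\subseteq V\setminus V'$ with $\lambda(F)\in\Lambda(\mathcal S)$. In particular, $|\partial F|\le s$. Put

$$J=\{i:\ F\text{ meets }H_i\}\subseteq\{2,\dots,N-1\}.$$

*Step 3: some $D\in\mathcal D$ meets $J$ exactly once.* Suppose that the monitors and $H_{i-1}$ are black. The following *forward* forces then color $H_i$:

1. the outlets of $H_{i-1}$ force the inlets of $H_i$;
2. these inlets force the copy of $X$;
3. the list (2) is performed;
4. the copy of $Y$ forces the outlets of $H_i$.

The list (2) remains valid here because none of its forcing nodes has an outlet. Symmetrically, if the monitors and $H_{i+1}$ are black, then $H_i$ is colored by forward forces with their arrows reversed. No edge is used by forward forces in both directions.

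Let $[i,j]$ be a maximal interval of $J$. The set $F$ avoids the monitors and $H_{i-1}$. Hence the first force $u\to v$ into $F$ in the forward coloring of $H_i$ has $u\in\partial F$ and $\tau(u)=v\in H_i$. Likewise, the reversed coloring of $H_j$ gives $u'\in\partial F$ with $\tau(u')\in H_j$. Both $u\to\tau(u)$ and $\tau(u')\to u'$ are forward forces, so $u\ne u'$.

Boundary nodes obtained from different maximal intervals have different targets and are therefore distinct. Thus $J$ has at most $\lfloor s/2\rfloor$ maximal intervals. If $(1,1)\in I(\mathcal S)$, Lemma IV.5 supplies the required $D$.

If $|J|\ge2$, then the first and last blocks meeting $F$ contain distinct targets, which gives $(1,1)\in I(\mathcal S)$ by Lemma IV.4. So if $(1,1)\notin I(\mathcal S)$, then $|J|=1$ and $D=[N]$ works.

*Step 4: the contradiction.* Let $D\cap J=\{i\}$, and let $F_i$ be the part of $F$ in $H_i$.

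Suppose that $F_i$ contains a non-core node $p_i$. Then the $K$ monitors associated with $(D,p)$ have $p_i$ as their only neighbor in $F$. This gives $|\partial F|\ge K>s$, which is impossible.

Hence $F_i$ lies in the core of $H_i$. All neighbors of this core lie in its copy of $R$, and the nodes of that copy have no neighbors outside $H_i$ except monitors. So the entries of $\lambda(F)$ at the nodes of $F_i$ are those of $F_i$ viewed in $\Gamma$. By Lemma IV.3, the partition of $F$ is at least $\lambda$ or at least $(K)$. Neither lies in the ideal $I(\mathcal S)$, a contradiction. Thus $V'$ is $\mathcal S$-resilient.

*Step 5: counting.* The number of monitors is at most a nondecreasing function $\beta(N)$. We can take $\beta(N)=O(\log^2N)$ in general, $O(\log N)$ if $s\le3$, and $O(1)$ if $(1,1)\notin I(\mathcal S)$.

Let $h=|V(H)|$. For large $n$, choose $N=\lfloor(n-\beta(n))/h\rfloor=\Omega(n)$. Add further monitors, adjacent only to monitors and included in $V'$, until the graph has $n$ nodes. Steps 3 and 4 are unaffected, and $|V'|\le\beta(n)+3h$. ∎

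*Proof of Theorem IV.1, part 4.* By part 1 and Lemma IV.4, the set $I(\mathcal T)\setminus I(\mathcal S)$ is nonempty. If it equals $\{(1)\}$, then $I(\mathcal S)=\{\emptyset\}$ and $I(\mathcal T)=\{\emptyset,(1)\}$. This is the excluded case.

Otherwise it contains some $\lambda$ with $|\lambda|\ge2$, and we apply Theorem IV.6. By Lemma IV.2, every $\mathcal T$-resilient set meets each of the $\Omega(n)$ disjoint sets of type $\lambda$. ∎

### C. Insertions and Prescribed Failure Patterns

**Corollary IV.7.** *A leader set tolerates any $\ell$ leaks if and only if it withstands every set of at most $\ell$ inserted edges and contains all nodes of degree at most $\ell$.*

*Proof.* Every set with at least two nodes has a cover consisting of insertions. Thus the signature of $\ell$ insertions is $\Lambda_\ell$ without the one-entry types $(1),\dots,(\ell)$. These are the types of single nodes of degrees $1,\dots,\ell$. Now apply Lemma IV.2. ∎

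For a fixed pattern of one-way leaks of strength $\ell$, part 2 of Theorem IV.1 settles the converse of [6, Thm. 5.1]. The converse holds in all graphs exactly when the pattern contains the star forest of every partition of $\ell$, with arcs directed toward the centers.

For undirected patterns the answer is more explicit. Let $P$ be a nonempty graph without isolated nodes. Let $\mathcal R_P$ consist of the attacks that remove the edges of a copy of a subgraph of $P$. Define $\mathcal E_P$ in the same way with non-forcing edges. Write $\gamma(P)$ for the domination number. The *corona* of a graph $Q$ is obtained by attaching one pendant node to each node of $Q$.

**Corollary IV.8.** *The models $\mathcal R_P$ and $\mathcal E_P$ are equivalent, and $\mathcal L_\ell\Rightarrow\mathcal R_P$ if and only if $\ell\ge|V(P)|-\gamma(P)$. Moreover, $\mathcal R_P\equiv\mathcal L_\ell$ if and only if one of the following holds:*

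- *$\ell=2$ and $P=C_4$;*
- *$P$ is the corona of an $\ell$-node graph $Q$ that, for every partition $\lambda$ of $\ell$, is spanned by disjoint stars with $\lambda_1,\lambda_2,\dots$ nodes. Here a single node counts as a star.*

*Proof.* The ideal of either model consists of the partitions whose star forests are subgraphs of $P$. The largest such forest has $|V(P)|-\gamma(P)$ edges [14]. To see this, give each star a center and call its other nodes leaves. The nodes of $P$ that are not leaves dominate $P$. Conversely, joining each node outside a dominating set to one neighbor inside it gives a star forest. The first sentence now follows from Theorem IV.1.

Suppose that $\mathcal R_P\equiv\mathcal L_\ell$. Then $P$ contains $K_{1,\ell}$ but no star forest with $\ell+1$ edges, so $P$ is connected. It contains a matching with $\ell$ edges, so $|V(P)|\ge2\ell$. We also have $|V(P)|-\gamma(P)=\ell$, and Ore's bound gives $\gamma(P)\le|V(P)|/2$. Therefore $|V(P)|=2\ell$ and $\gamma(P)=\ell$.

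A connected graph whose domination number is half its order is $C_4$ or a corona [15], [16]. The cycle $C_4$ has strength $2$ and contains the forests of both $(2)$ and $(1,1)$. A corona on $2\ell$ nodes has strength $\ell$. It remains to determine which star forests with $\ell$ edges it contains.

Write $q'$ for the pendant node at $q\in V(Q)$. Given a spanning family of stars in $Q$, add the edge $qq'$ at each center $q$. A star with $\lambda_i$ nodes then becomes a star with $\lambda_i$ edges.

Conversely, take a star forest with $\ell$ edges in the corona. Each pair $\{q,q'\}$ contains at most one leaf, and hence exactly one. Assign $q$ to the star containing that leaf. A star centered at $q'$ receives only $q$. A star centered at $q$ must have $q'$ as a leaf, so it receives $q$ and some neighbors of $q$ in $Q$. Thus a star with $\lambda_i$ edges gives a star with $\lambda_i$ nodes, and these stars partition $V(Q)$. ∎

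For example, the corona of $K_\ell$ is a single pattern, with $\binom{\ell+1}{2}$ edges, that is equivalent to $\ell$ leaks.

## V. Number of Leaders and Illustration

Let $\mu_{\mathcal T}(n)$ be the minimum of $z_{\mathcal T}(G)$ over connected $n$-node graphs. The ideal of a model also governs this quantity.

**Theorem V.1.** *Let $\mathcal T$ be insertion-free, and put $I=I(\mathcal T)$.*

1. *If $I$ is finite and $(1,1)\notin I$, then $\mu_{\mathcal T}(n)=O(1)$.*
2. *If $I$ is finite and $(1,1)\in I$, then*
$$\log_2(n+2)-1\le\mu_{\mathcal T}(n)=O(\log^2n).$$
*If, in addition, the strength is at most $3$, then $\mu_{\mathcal T}(n)=\Theta(\log n)$.*
3. *If $I$ is infinite, then $\mu_{\mathcal T}(n)\ge n/2$.*

*Proof.* The upper bounds follow from Theorem IV.6 with $\mathcal S=\mathcal T$ and $\lambda=(s+2)$, where $s$ is the strength. For the lower bounds, let $V'$ be resilient in any $n$-node graph. Put $m=|V'|$ and $W=V\setminus V'$.

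*Part 2.* Identify sets with vectors over $\mathbb F_2$. For $F\subseteq W$, let $\phi(F)$ be the set of nodes of $V$ with an odd number of neighbors in $F$. The map $\phi$ is linear, and $\partial F\subseteq\phi(F)$.

Since $\emptyset,(1)\in I$, Lemma IV.2 gives $|\phi(F)|\ge2$ for all nonempty $F\subseteq W$. Thus $\phi$ is injective, its image has $2^m$ cosets in $\mathbb F_2^V$, and the image contains no singleton.

We claim that no coset contains three singletons $\{u_1\},\{u_2\},\{u_3\}$. Otherwise there are sets $F_{ij}\subseteq W$ with $\phi(F_{ij})=\{u_i,u_j\}$. Since $\emptyset,(1),(1,1)\in I$, each $F_{ij}$ has partition $(2)$. So there is a node $w_{ij}$ with

$$\mathcal N(u_i)\cap F_{ij}=\mathcal N(u_j)\cap F_{ij}=\{w_{ij}\}.$$

By injectivity, $F_{23}=F_{12}\triangle F_{13}$. Hence $w_{23}$ lies in exactly one of $F_{12}$ and $F_{13}$. It is adjacent to both $u_2$ and $u_3$, so it equals exactly one of $w_{12}$ and $w_{13}$. By symmetry, each of the three $w_{ij}$ equals exactly one of the other two. This would split three objects into pairs, which is impossible.

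The $n$ singletons therefore lie in $2^m-1$ cosets, at most two in each. This gives $n\le2(2^m-1)$.

*Part 3.* An infinite ideal contains either every one-part partition or every partition with all parts equal to one. In the first case, $V'=V$.

In the second case, every nonempty $F\subseteq W$ has a node that is the target of two boundary nodes. Start with $F=W$. Repeatedly choose such a target, mark two of its boundary nodes, and delete the target from $F$. A marked node has no neighbor in the remaining set, so it is never marked again. Hence $2(n-m)\le n$. ∎

The lower bound in part 2 holds for every graph. It gives $z_{\mathcal T}(G)\le n<2^{z_{\mathcal S}(G)+1}$ whenever $\mathcal S$ is insertion-free and $(1,1)\in I(\mathcal S)$. For such $\mathcal S$ of strength at most $3$, the separation in Theorem IV.1 is therefore optimal up to constant factors.

The same linear map yields a bound for any number of leaks.

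**Corollary V.2.** *Every $n$-node graph satisfies*

$$z_\ell(G)\ \ge\ \log_2\sum_{i=0}^{\lfloor\ell/2\rfloor}\binom ni .$$

*Proof.* For an $\mathcal L_\ell$-resilient set of size $m$, every nonempty $F\subseteq W$ has $|\phi(F)|\ge|\partial F|>\ell$. Thus $\phi$ is injective, and distinct sets of size at most $\ell/2$ lie in distinct cosets of its image. There are $2^m$ cosets. ∎

This is the Hamming bound for the binary code $\operatorname{im}\phi$. For fixed $\ell\ge2$ it grows with $n$, unlike the general bound $z_\ell(G)\ge\ell+2$ for $2\le\ell\le n-3$ in [5, Thm. 2.9].

Table I illustrates the results. Its first five rows are all the equivalence classes of insertion-free models of strength at most $2$.

**Table I. Threat models and the number of leaders in the best networks.**

| Threat model | Ideal | $\mu_{\mathcal T}(n)$ |
|---|---|---|
| No failure | $\emptyset$ | $\Theta(1)$ |
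| One leak | $\emptyset,(1)$ | $\Theta(1)$ |
| Up to two removed edges with a common end | $\emptyset,(1),(2)$ | $\Theta(1)$ |
| Up to two disjoint removed edges | $\emptyset,(1),(1,1)$ | $\Theta(\log n)$ |
| Two leaks, or $\mathcal R_{C_4}$ | $\emptyset,(1),(2),(1,1)$ | $\Theta(\log n)$ |
| Any removed matching | $\emptyset,(1),(1,1),(1,1,1),\dots$ | $\Theta(n)$ |

## VI. Conclusion

Leaks, non-forcing edges and removed edges are equivalent because their models have the same signature. The signature decides every implication from a tame model, and it identifies all models equivalent to $\ell$ leaks. For insertion-free models of finite strength, a failed implication gives a polylogarithmic versus linear gap in the number of leaders, except for zero leaks versus one leak.

Two questions remain open. For a fixed number $\ell\ge4$ of leaks, our bounds place $\mu_{\mathcal L_\ell}(n)$ between orders $\log n$ and $\log^2n$ without determining its growth. It would also be useful to extend the separation theorem to models that insert edges.

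## References

Theorem numbers for [5] and [6] refer to the arXiv versions.

[1] W. Abbas, "Resilient strong structural controllability in networks using leaky forcing in graphs," *Proc. American Control Conference*, pp. 1339–1344, 2023. arXiv:2303.02366.

[2] N. Monshizadeh, S. Zhang and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Automatic Control*, vol. 59, pp. 2562–2567, 2014.

[3] AIM Minimum Rank–Special Graphs Work Group, "Zero forcing sets and the minimum rank of graphs," *Linear Algebra Appl.*, vol. 428, pp. 1628–1648, 2008.

[4] S. Dillman and F. Kenter, "Leaky forcing: a new variation of zero forcing," arXiv:1910.00168, 2019.

[5] J. S. Alameda, J. Kritschgau, N. Warnberg and M. Young, "On leaky forcing and resilience," *Discrete Appl. Math.*, vol. 306, pp. 32–45, 2022. arXiv:2008.06552.

[6] J. S. Alameda, J. Kritschgau and M. Young, "Generalizations of leaky forcing," *J. Combinatorics*, vol. 14, no. 4, 2023. arXiv:2009.07073.

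[7] B. Bjorkman, L. Cao, F. Kenter, R. Moruzzi Jr., C. Reinhart and V. Vasilevska, "Leaky forcing: extending zero forcing results to a fault-tolerant setting," arXiv:2508.02564, 2025.

[8] D. Frijio, "Sharp edge-edit bounds at every level for leaky positive semidefinite forcing," arXiv:2609.22804, 2026.

[9] S. S. Mousavi, M. Haeri and M. Mesbahi, "Strong structural controllability of networks under time-invariant and time-varying topological perturbations," arXiv:1904.09960, 2019.

[10] B. Brimkov, C. C. Fast and I. V. Hicks, "Computational approaches for zero forcing and related problems," *European J. Oper. Res.*, vol. 273, pp. 889–903, 2019.

[11] F. Barioli et al., "Zero forcing parameters and minimum rank problems," *Linear Algebra Appl.*, vol. 433, pp. 401–411, 2010.

[12] G. Even, Z. Lotker, D. Ron and S. Smorodinsky, "Conflict-free colorings of simple geometric regions with applications to frequency assignment in cellular networks," *SIAM J. Comput.*, vol. 33, 2003.

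[13] A. E. F. Clementi, A. Monti and R. Silvestri, "Selective families, superimposed codes, and broadcasting on unknown radio networks," *Proc. ACM–SIAM Symp. Discrete Algorithms*, 2001.

[14] J. Nieminen, "Two bounds for the domination number of a graph," *J. Inst. Math. Appl.*, vol. 14, 1974.

[15] C. Payan and N. H. Xuong, "Domination-balanced graphs," *J. Graph Theory*, vol. 6, 1982.

[16] J. F. Fink, M. S. Jacobson, L. F. Kinch and J. Roberts, "On graphs having domination number half their order," *Period. Math. Hungar.*, vol. 16, 1985.
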